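# Nested Approximate Solutions of a Quadratic Euclidean 2-Clustering Problem for All Cluster Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the problem of splitting $N$ points of $\mathbb R^q$ into a cluster of prescribed size with a free center and a remainder centered at the origin, under the sum-of-squares criterion. We ask how many rankings of the points are needed so that, for every size, an initial segment of one of them is a $(1+\varepsilon)$-approximate solution. The worst-case number is shown to be $\Theta(1/\varepsilon)$, with no dependence on $N$ or $q$. If the sizes vary within a factor $\Lambda\ge2$, it is $\Theta(\varepsilon^{-1}\min\{1,\ln\Lambda/\ln(1/\varepsilon)\})$. The same formulas give the number of times a growing cluster has to be rebuilt. For fixed $q\ge2$ and bounded $\Lambda$, the latter number is $\varepsilon^{-q/(q+1)}$ up to a logarithmic factor. An algorithm is given that approximates all $N$ sizes with $O(1/\varepsilon)$ calls to any approximation scheme for a single size.

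**Keywords:** cluster analysis, given center, nested solutions, incremental optimization, approximation scheme, lower bounds.

## INTRODUCTION

This paper concerns the way in which near-optimal solutions of a 2-clustering problem depend on the prescribed cluster size. Our aim is to find out how far the solutions for different sizes can be chosen to contain one another.

The problem is Minimum Sum-of-Squares 2-Clustering with a Given Center, in the form studied by Kel'manov and Khandeev [1]. It models a sample in which some observations carry a common unknown signal and the others are pure noise. The number of signal observations is part of the input. When it is unknown, the remedy offered in [1] is to solve the problem once for each size, and that paper ends by asking how to avoid this search.

The solutions produced in [1] have a special form: the points are ranked by their projections onto some direction, and the required number is taken from the top. Thus a direction found for one size proposes a cluster of every other size, and these clusters are nested. How many rankings does it take to serve all sizes? If the size grows one unit at a time, how often must the cluster be rebuilt rather than extended by one point? We determine the order of both quantities.

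Section 1 contains the definitions and results. Lower bounds are proved in Section 2. Section 3 collects the geometric lemmas, from which the upper bounds are derived in Sections 4 and 5.

## 1. FORMULATION OF THE PROBLEM AND KNOWN AND NEW RESULTS

**Problem 1.** The input is a set $\mathcal Y$ of $N$ distinct points of $\mathbb R^q$ and an integer $m\in[1,N]$. Among the subsets $\mathcal C\subseteq\mathcal Y$ of size $m$, minimize

$$S(\mathcal C)=\sum_{y\in\mathcal C}\|y-\bar y(\mathcal C)\|^2+\sum_{y\in\mathcal Y\setminus\mathcal C}\|y\|^2,$$

where $\bar y(\mathcal C)$ is the centroid of $\mathcal C$.

Put $s(\mathcal C)=\sum_{y\in\mathcal C}y$, $Q(\mathcal C)=\|s(\mathcal C)\|^2$, $\omega(\mathcal C)=\sum_{y\in\mathcal C}\|y\|^2$, and $T=\omega(\mathcal Y)$. We assume $T>0$. Then

$$S(\mathcal C)=T-Q(\mathcal C)/|\mathcal C|,\qquad \omega(\mathcal Y\setminus\mathcal C)\le S(\mathcal C)\le T,\qquad Q(\mathcal C)\le|\mathcal C|\,\omega(\mathcal C).\tag{1.1}$$

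For each $m$, fix an optimal cluster $\mathcal C_m$ and write $F(m)=S(\mathcal C_m)$, $s_m=s(\mathcal C_m)$, and $Q_m=Q(\mathcal C_m)$.

A *ranking* is a linear order on $\mathcal Y$. It *serves* the size $m$ if its first $m$ points form a set of cost at most $(1+\varepsilon)F(m)$. The *ranking by* $x\in\mathbb R^q$ lists the points in nonincreasing order of $\langle y,x\rangle$, with ties broken in a fixed way. Its first $m$ points form the set $\mathcal B_m(x)$.

Intervals of sizes consist of integers. The interval $[m_0,m_1]$ has *length* $m_1-m_0$ and *spread* $m_1/m_0$. For an interval $I\subseteq[1,N]$ we define two numbers:

- $K(\mathcal Y,I,\varepsilon)$ is the least number of rankings that together serve all of $I$.
- $R(\mathcal Y,I,\varepsilon)$ is the least number of intervals that cover $I$, each served entirely by one ranking.

Clearly $K\le R$. In a sequence of $(1+\varepsilon)$-approximate clusters, one for each size in $I$, the least possible number of clusters not containing their predecessor is $R-1$.

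Earlier algorithms for Problem 1 treat one size at a time. They include a 2-approximation [2], a PTAS with running time $O(qN^{2/\varepsilon+1}(9/\varepsilon)^{3/\varepsilon})$ [3], and an FPTAS with running time $O(N^2\varepsilon^{-q/2})$ for fixed $q$ [1]; see also [4] for a weighted version. For the related planar problem with two free centers, all sizes are solved exactly in $O(N^2\log N)$ time in [5], with no nesting requirement.

Nested solutions have been studied when the number of centers grows [6, 7] and for monotone maximization problems [8]. Small families of solutions that cover many objectives are the subject of [9], and changes of a clustering under the arrival of new points are counted in [10]. These results do not apply to Problem 1, whose data and number of centers are fixed and whose objective is not monotone. We know of no earlier bound on $K$ or $R$ that is independent of both $N$ and $q$.

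Our main result is the following. Take the maximum over all sets $\mathcal Y$, in all dimensions, and over all intervals $I$ of spread at most $\Lambda$. For all sufficiently small $\varepsilon$ and all $2\le\Lambda\le\infty$, both $\max K$ and $\max R$ are

$$\Theta\!\left(\frac1\varepsilon\min\left\{1,\frac{\ln\Lambda}{\ln(1/\varepsilon)}\right\}\right),\tag{1.2}$$

with absolute constants (Theorems 1, 3, and 4). If the dimension $q\ge2$ is fixed and $\Lambda=2$, then

$$c_q\,\varepsilon^{-q/(q+1)}\le\max R\le c_q'\,\varepsilon^{-q/(q+1)}\ln(1/\varepsilon)\tag{1.3}$$

(Theorems 2 and 4). The bound $O(1/\varepsilon)$ is attained by an algorithm. The finer upper bounds of Theorem 4 are existence statements.

## 2. NONEXISTENCE OF SMALL FAMILIES OF RANKINGS

The examples in this section use repeated points and irrational coordinates. Failure to be $(1+\varepsilon)$-approximate is a strict inequality between continuous functions of the points. Hence a sufficiently small perturbation makes the points distinct and rational without decreasing $K$ or $R$.

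**Theorem 1.** *There is an absolute constant $c>0$ such that, for all sufficiently small $\varepsilon$ and all $\Lambda\ge2$, some set $\mathcal Y$ and some interval $I$ of spread at most $\Lambda$ satisfy*

$$K(\mathcal Y,I,\varepsilon)\ge\frac c\varepsilon\min\left\{1,\frac{\ln\Lambda}{\ln(1/\varepsilon)}\right\}.$$

*One can take $N=O(\varepsilon^{-2})$ and $q=O(\ln(1/\varepsilon))$.*

**Proof.** We may assume $\Lambda\le\varepsilon^{-1/2}$. Put $W=\lceil1/\varepsilon\rceil$, $h=\lceil2\log_2(1/\varepsilon)\rceil$, $M=hW$, and $I=[M,\Lambda M]$. For small $\varepsilon$,

$$\Lambda M<2^h,\qquad 4h\varepsilon\Lambda M<3W/4,\qquad 8h\varepsilon\le1/2.\tag{2.1}$$

For $i=0,\dots,h-1$, let $w_{i0}=W$ and $w_{i1}=W+2^i$. In the $i$th of $h$ mutually orthogonal copies of $\mathbb R^3$, take

$$z_{i0}=(\sqrt{w_{i0}},\,0,\,\sqrt W),\qquad z_{i1}=(0,\,\sqrt{w_{i1}},\,-\sqrt W).$$

The set $\mathcal Y$ consists of $2h$ groups, where group $(i,j)$ contains $w_{ij}$ copies of $z_{ij}/w_{ij}$. Each group contributes $1+W/w_{ij}\le2$ to $T$, so $T\le4h$.

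Let $\mathcal C$ have size $m$ and contain a fraction $x_{ij}$ of group $(i,j)$. Then $Q(\mathcal C)=m+hW-D(\mathcal C)$, where

$$D(\mathcal C)=\sum_{i,j}w_{ij}x_{ij}(1-x_{ij})+W\sum_i\bigl(1-(x_{i0}-x_{i1})^2\bigr).$$

All terms of $D$ are nonnegative. They vanish if $\mathcal C$ consists of exactly one whole group from each pair. By (2.1) and the binary expansion of $m-M$, such a set exists for each $m\in I$. Thus $S(\mathcal C)-F(m)=D(\mathcal C)/m$ for $m\in I$.

Suppose that $\mathcal C$ is $(1+\varepsilon)$-approximate and $m\in I$. Then $D(\mathcal C)\le4h\varepsilon m<3W/4$, so $|x_{i0}-x_{i1}|>1/2$ for all $i$. Consequently, exactly one fraction in each pair exceeds $1/2$. Let $\widetilde{\mathcal C}$ be the union of the corresponding groups. We have

$$\bigl||\widetilde{\mathcal C}|-m\bigr|\le\sum_{i,j}w_{ij}\min\{x_{ij},1-x_{ij}\}\le2D(\mathcal C)\le8h\varepsilon m.$$

Two nested approximate solutions with sizes in $I$ have the same $\widetilde{\mathcal C}$, since a fraction above $1/2$ remains above $1/2$. Therefore the sizes in $I$ served by one ranking lie in an interval of spread at most $(1+8h\varepsilon)/(1-8h\varepsilon)$. The sum of their reciprocals is at most

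$$\ln\frac{1+8h\varepsilon}{1-8h\varepsilon}+\frac1M\le25h\varepsilon.$$

Since $\sum_{m\in I}1/m\ge\ln\Lambda$, we obtain $K\ge\ln\Lambda/(25h\varepsilon)$. ∎

**Theorem 2.** *For each fixed $q\ge2$ and all sufficiently small $\varepsilon$, there are a set $\mathcal Y\subset\mathbb R^q$ and an interval $I$ of spread $2$ with $R=\Omega(\varepsilon^{-q/(q+1)})$ and $K=\Omega(\varepsilon^{-(q-1)/(q+1)})$.*

**Proof.** Let $n$ be the largest integer with $128q^2n^{q+1}\varepsilon<1$. Put $W=n^{q-1}$, $w_1=W$, and $w_i=W+n^{i-2}$ for $2\le i\le q$. On the $i$th positive coordinate semiaxis, place

- $nw_i$ points of norm $1/\sqrt{nw_i}$;
- $w_i$ points of norm $(\sqrt k-\sqrt{k-1})/\sqrt{w_i}$ for each $k=n+1,\dots,2n$.

Then $T\le2q$ and $N=2M$, where $M=n\sum_iw_i\le2qn^q$. Let $I=[M,2M]$.

The squared norm of the sum of the $\mu$ longest vectors on axis $i$ equals

$$\mu-\mu\Bigl(1-\frac{\mu}{nw_i}\Bigr)\quad\text{if }\mu\le nw_i,$$

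$$\mu-w_i\xi(1-\xi)(\sqrt{k+1}-\sqrt k)^2\quad\text{if }\mu=(k+\xi)w_i,\ \ n\le k<2n,\ \ 0\le\xi\le1.$$

Call $\mu$ *marked* for axis $i$ if $\mu=0$ or $\mu=kw_i$ with an integer $k\in[n,2n]$. The displayed quantity equals $\mu$ for marked $\mu$ and is at most $\mu-1/(16n)$ for all other integers $\mu$.

Call the sizes $\sum_i(n+j_i)w_i$ with $0\le j_i<n$ *special*. They lie in $I$. There are $n^q$ of them, because the residue modulo $W$ determines $j_2,\dots,j_q$, and the size then determines $j_1$. For a special $m$ we have $Q_m=m$. A $(1+\varepsilon)$-approximate cluster of this size satisfies

$$m-Q(\mathcal C)\le\varepsilon mT\le8q^2n^q\varepsilon<1/(16n),$$

so it has a marked number of points on every axis. Hence two special sizes served by the same ranking differ by at least $W$.

As $M/W\le2qn$, it follows that $K\ge n^q/(2qn+1)$. Moreover, at most $2qn$ of the $n^q-1$ pairs of consecutive special sizes differ by $W$ or more. No other such pair lies in an interval served by one ranking. Thus $R\ge n^q-2qn$. ∎

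## 3. GEOMETRIC FOUNDATIONS OF THE UPPER BOUNDS

We use three known facts.

**Hardy's inequality** [11, Theorem 326]. If $z_i\ge0$ and $\bar z_k=(z_1+\dots+z_k)/k$, then $\sum_k\bar z_k^{\,2}\le4\sum_iz_i^2$.

**Sudakov's inequality** [12, Theorem 3.18]. If $v_1,\dots,v_p$ are at pairwise distances at least $\alpha$ and $\xi$ is a standard Gaussian vector, then $\mathbb E\max_i\langle\xi,v_i\rangle\ge c\alpha\sqrt{\ln p}$ with an absolute $c>0$.

**The packing lemma** [13; 14, Section 5.3]. For a probability measure on $\mathbb R^q$, a family of closed half-spaces whose pairwise symmetric differences have measure at least $\alpha\in(0,1]$ has $O_q(\alpha^{-q})$ members. (The usual statement concerns finite point sets. A large random sample gives the version for measures.)

The first lemma adapts the spectral 2-approximation for $k$-means [15, 16]. We need one orientation of the principal axis to work for all sizes, and we need the ratio to approach $1$ when the optimum is small.

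Let $\lambda$ be the largest eigenvalue of $\sum_yyy^{\mathsf T}$. Choose a corresponding unit eigenvector $u$, with its sign such that the points with $\langle y,u\rangle>0$ contribute at least half of the sum $\sum_y\langle y,u\rangle^2=\lambda$.

**Lemma 1.** *If $F(m)<T/2$, then $S(\mathcal B_m(u))\le F(m)\,T/(T-F(m))$. In particular, $S(\mathcal B_m(u))\le2F(m)$ for every $m$.*

**Proof.** The Gram matrix of $\mathcal Y$ has trace $T$ and the unit eigenvector $v=(\langle y,u\rangle/\sqrt\lambda)_{y\in\mathcal Y}$ with eigenvalue $\lambda$. Let $\alpha(\mathcal C)$ be the inner product of $v$ with the indicator vector of $\mathcal C$ scaled to unit length. Then

$$\lambda\alpha(\mathcal C)^2\le T-S(\mathcal C)\le\lambda\alpha(\mathcal C)^2+(T-\lambda)(1-\alpha(\mathcal C)^2).\tag{3.1}$$

Let $F(m)<T/2$ and $\alpha=\alpha(\mathcal C_m)$. We have $\lambda\ge T-F(m)>T/2$. If $\alpha\le0$, the choice of sign gives $\alpha^2\le1/2$, and (3.1) gives the contradiction $T-F(m)\le T/2$. Hence $\alpha(\mathcal B_m(u))\ge\alpha>0$. By (3.1),

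$$S(\mathcal B_m(u))-F(m)\le(T-\lambda)(1-\alpha^2),\qquad F(m)\ge\lambda(1-\alpha^2).$$

Thus $S(\mathcal B_m(u))\le F(m)T/\lambda$, which proves the first assertion. If $F(m)\ge T/2$, every set of size $m$ is 2-approximate. ∎

**Remark 1.** No single ranking guarantees a ratio of $1.85$. For the points $-21,10,10,10,10$ on the line, $F(1)=400$ and $F(4)=441$. A ranking that starts with $10$ pays $741$ at size $1$, and one that starts with $-21$ pays $820.75$ at size $4$.

Let $t_1(x)\ge\dots\ge t_N(x)$ be the numbers $\langle y,x\rangle$, $y\in\mathcal Y$. In the spirit of [1, Lemma 3], we linearize $Q$ at a cluster $\mathcal C$:

$$P(\mathcal C,k)=\max_{|\mathcal B|=k}\bigl(2\langle s(\mathcal C),s(\mathcal B)\rangle-Q(\mathcal C)\bigr)=2\sum_{i\le k}t_i(s(\mathcal C))-Q(\mathcal C).$$

The expression being maximized is at most $Q(\mathcal B)$, and the maximum is attained at $\mathcal B_k(s(\mathcal C))$. Therefore the *loss* $L(\mathcal C,k)=Q_k-P(\mathcal C,k)$ is nonnegative, and

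$$S(\mathcal B_k(s(\mathcal C)))\le F(k)+L(\mathcal C,k)/k.\tag{3.2}$$

Also $P(\mathcal C,|\mathcal C|)\ge Q(\mathcal C)$. It follows that $P(\mathcal C_m,m)=Q_m$, and that $\mathcal C_m$ consists of $m$ points with the largest values of $\langle y,s_m\rangle$.

**Lemma 2.** *Let $|\mathcal C|=m\le k$ and $\delta=Q_m-Q(\mathcal C)=m(S(\mathcal C)-F(m))$. Then*

$$L(\mathcal C,k)\le\delta+2\sum_{m<i\le k}\bigl(t_i(s_k)-t_i(s(\mathcal C))\bigr),\tag{3.3}$$

$$L(\mathcal C,k)\le\delta+(k-m)\bigl(3S(\mathcal C)+F(k)\bigr).\tag{3.4}$$

**Proof.** Inequality (3.3) follows by subtraction from

$$Q_k=P(\mathcal C_k,m)+2\sum_{m<i\le k}t_i(s_k),\qquad P(\mathcal C,k)=P(\mathcal C,m)+2\sum_{m<i\le k}t_i(s(\mathcal C)),$$

since $P(\mathcal C_k,m)\le Q_m$ and $P(\mathcal C,m)\ge Q(\mathcal C)$. This also proves (3.4) for $k=m$.

For $k>m$, put $A=\mathcal C_k\setminus\mathcal C$ and $B=\mathcal C\setminus\mathcal C_k$, so that $|A|=|B|+k-m$. Every $Z\subseteq A$ of size $k-m$ satisfies

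$$P(\mathcal C,k)\ge Q(\mathcal C)+2\langle s(\mathcal C),s(Z)\rangle,\qquad Q_m\ge Q(\mathcal C_k\setminus Z)\ge Q_k-2\langle s_k,s(Z)\rangle.$$

Hence $L(\mathcal C,k)-\delta\le2\langle s(A)-s(B),s(Z)\rangle$. Averaging over $Z$ gives

$$L(\mathcal C,k)-\delta\le\frac{2(k-m)}{|A|}\langle s(A)-s(B),s(A)\rangle\le(k-m)\frac{3Q(A)+Q(B)}{|A|}.$$

By (1.1), $Q(A)/|A|\le\omega(A)\le S(\mathcal C)$ and $Q(B)/|A|\le\omega(B)\le F(k)$. ∎

**Lemma 3.** *The following inequalities hold:*

(1) $F(m)\le F(k)+(k-m)T/k$ *for* $m\le k$;

(2) $F(m)\le F(m')+F(m'')$ *for* $m'\le m\le m''$;

(3) $|\mathcal C\setminus\mathcal C'|\,\|\bar y(\mathcal C)\|^2\le2S(\mathcal C)+2S(\mathcal C')$ *for any clusters* $\mathcal C,\mathcal C'$.

**Proof.** Removing a subset $Z$ from a cluster raises its cost by at most $\omega(Z)$. For (1), remove the $k-m$ shortest vectors of $\mathcal C_k$. For (2), remove from $\mathcal C_{m''}$ any $m''-m$ points lying outside $\mathcal C_{m'}$. For (3), sum the inequality $\|\bar y(\mathcal C)\|^2\le2\|y-\bar y(\mathcal C)\|^2+2\|y\|^2$ over $y\in\mathcal C\setminus\mathcal C'$. ∎

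The next lemma is responsible for the logarithm in (1.2).

**Lemma 4.** *Let $\mathcal F$ be a nonempty family of clusters, each of cost at most $\sigma$, and let $\gamma>0$. Suppose that*

$$\|s(\mathcal C)-s(\mathcal C')\|^2\ge\gamma\,|\mathcal C\triangle\mathcal C'|\quad\text{for all }\mathcal C,\mathcal C'\in\mathcal F.$$

*Then $\ln|\mathcal F|=O(\sigma/\gamma)$, with an absolute constant.*

**Proof.** Give $\mathcal F$ the metric $|\mathcal C\triangle\mathcal C'|$. For $k=2,4,8,\dots$, let $p_k$ be the largest number of members that lie in one open ball of radius $k$ and are at pairwise distances at least $k/2$. Each open ball of radius $k$ is covered by $p_k$ open balls of radius $k/2$, and open balls of radius $1$ are singletons. Thus $|\mathcal F|\le\prod_kp_k$.

Fix $\mathcal C^0\in\mathcal F$ with centroid $x$. Put $e(y)=y-x$ for $y\in\mathcal C^0$ and $e(y)=y$ otherwise. Then $\sum_y\|e(y)\|^2\le\sigma$ and

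$$s(\mathcal C)=\sum_{y\in\mathcal C}e(y)+|\mathcal C\cap\mathcal C^0|\,x.$$

By Lemma 3(3), the numbers $|\mathcal C\cap\mathcal C^0|$, $\mathcal C\in\mathcal F$, differ from each other by at most $k_0=4\sigma/\|x\|^2$. (If $x=0$, omit the terms containing $x$ below.)

Let $\xi$ be a standard Gaussian vector. Arrange the numbers $|\langle\xi,e(y)\rangle|$ as $z_1\ge z_2\ge\cdots$ and continue the sequence with zeros. For members of $\mathcal F$ with $|\mathcal C\triangle\mathcal C'|<k$,

$$\langle\xi,s(\mathcal C)-s(\mathcal C')\rangle\le k\bar z_k+\min\{k,k_0\}\,|\langle\xi,x\rangle|.$$

Take $\mathcal C'$ to be the center of a ball realizing $p_k$, and let $\mathcal C$ run over the $p_k$ separated members. The vectors $s(\mathcal C)-s(\mathcal C')$ are at pairwise distances at least $\sqrt{\gamma k/2}$. Applying Sudakov's inequality, squaring, and dividing by $k$, we obtain

$$\gamma\ln p_k=O\bigl(k\,\mathbb E\bar z_k^{\,2}+\|x\|^2\min\{k,k_0\}^2/k\bigr).$$

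Now sum over $k=2,4,8,\dots$. The averages $\bar z_i$ are nonincreasing, so $k\bar z_k^{\,2}\le2\sum_{k/2<i\le k}\bar z_i^{\,2}$. By Hardy's inequality, the first terms sum to at most $8\,\mathbb E\sum_iz_i^2\le8\sigma$. The second terms form two geometric series with total at most $4k_0\|x\|^2=16\sigma$. ∎

The last two lemmas share the following setting. Let $d\ge1$ be an integer, and let $I=[m_0,m_1]\subseteq[d,N-d]$ have length $\ell\ge1$. For $m\in I$, put

$$a_m=t_{m-d+1}(s_m),\qquad\theta_m=t_m(s_m),\qquad b_m=t_{m+d}(s_m).$$

Then $a_m\ge\theta_m\ge b_m$. We call $a_m-b_m$ the *gap* at $m$. It is large when few points lie near the boundary of $\mathcal C_m$. Cover $I$ by $n=\lceil\ell/d\rceil$ *blocks* $[m_0+(j-1)d,\ \min\{m_0+jd,m_1\}]$, and let $\Gamma_j$ be the largest gap in block $j$. Assume that positive numbers $\sigma,\rho,\tau$ satisfy, for all $m\in I$,

$$F(m)\le2\sigma,\qquad\|s_m\|\le\rho,\qquad|a_m|,|b_m|\le\tau\|s_m\|,\qquad U:=\rho\tau\ge T.\tag{3.5}$$

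In particular, $\Gamma_j\le2U$.

For $E>0$, call an interval with left end $m$ *$E$-good* if $L(\mathcal C_m,k)\le E$ for all its elements $k$. We will use the following *splitting rule*. If $L(\mathcal C_m,k)\le\kappa(k-m)$ for all $m\le k$ in an interval of length $\ell'$, then that interval splits into at most $1+\kappa\ell'/E$ intervals that are $E$-good. Indeed, for $\kappa>0$ one takes consecutive runs of $\lfloor E/\kappa\rfloor+1$ integers.

**Lemma 5.** *The interval $I$ is covered by at most*

$$n+\frac{2d}E\Bigl(2U+3\sum_{j=1}^n\Gamma_j\Bigr)$$

*$E$-good intervals.*

**Proof.** For $m<k\le m+d$ in $I$, inequality (3.3) gives

$$0\le L(\mathcal C_m,k)\le2(k-m)(a_k-b_m).$$

Thus $a_k\ge b_m$ whenever $0\le k-m\le d$. If $[\mu,\mu']$ is block $j$ and $\mu\le m<k\le\mu'$, then

$$a_k\le b_k+\Gamma_j\le a_{\mu'}+\Gamma_j\le b_{\mu'}+2\Gamma_j,\qquad b_m\ge a_m-\Gamma_j\ge b_\mu-\Gamma_j.$$

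The splitting rule therefore applies to this block with $\kappa=2(b_{\mu'}-b_\mu+3\Gamma_j)\ge0$. When we sum over the blocks, the differences $b_{\mu'}-b_\mu$ telescope to at most $2U$. ∎

**Lemma 6.** *For $0<\gamma\le2U$, the number $\nu(\gamma)$ of blocks with $\Gamma_j\ge\gamma$ satisfies*

$$\nu(\gamma)\le c_0\,(U/\gamma)\exp(c_0\sigma/\gamma),\qquad\nu(\gamma)=O_q\bigl((U/\gamma)^q\bigr),$$

*where $c_0$ is an absolute constant.*

**Proof.** In each such block choose a size with gap at least $\gamma$. It satisfies $a_m-\theta_m\ge\gamma/2$ or $\theta_m-b_m\ge\gamma/2$. Fixing one of these alternatives and the block index modulo $3$, we obtain a set $Z$ of at least $\nu(\gamma)/6$ sizes that differ pairwise by at least $2d$.

Take $m<k$ in $Z$. Put $A=\mathcal C_k\setminus\mathcal C_m$, $B=\mathcal C_m\setminus\mathcal C_k$, and $\Delta=A\cup B$. The function $\varphi_m(y)=\langle y,s_m\rangle-\theta_m$ is nonnegative on $\mathcal C_m$ and nonpositive on $\mathcal Y\setminus\mathcal C_m$, and likewise for $k$. Hence all summands on the left of the identity

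$$\sum_{y\in A}(\varphi_k(y)-\varphi_m(y))+\sum_{y\in B}(\varphi_m(y)-\varphi_k(y))=\|s_k-s_m\|^2-(k-m)(\theta_k-\theta_m)$$

are nonnegative. Under the first alternative, $\varphi_k\ge\gamma/2$ at all but at most $d$ points of $A$. Under the second, the same holds for $-\varphi_m$. Since $|A|\ge2d$, $|A|\ge|\Delta|/2$, and $k-m\le|\Delta|$, we get

$$\|s_k-s_m\|^2+|\Delta|\,|\theta_k-\theta_m|\ge\gamma|\Delta|/8.\tag{3.6}$$

Divide $[-U,U]$ into $O(U/\gamma)$ segments of length at most $\gamma/16$. By (3.6), the clusters $\mathcal C_m$, $m\in Z$, with $\theta_m$ in one segment satisfy Lemma 4 with parameters $2\sigma$ and $\gamma/16$. This proves the first bound.

For the second, note that exchanging $y\in\mathcal C_m$ with $y'\notin\mathcal C_m$ cannot increase $Q$. Hence $2\langle s_m,y-y'\rangle\ge\|y-y'\|^2>0$. It follows that $s_m\ne0$ and $\mathcal C_m=\mathcal Y\cap H_m$, where $H_m=\{z:\langle z,s_m\rangle\ge\theta_m\}$. Put $\tau_m=\theta_m/\|s_m\|\in[-\tau,\tau]$. We claim that

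$$|\theta_k-\theta_m|\le\rho|\tau_k-\tau_m|+\omega(\Delta).\tag{3.7}$$

This is immediate if $\tau_k\tau_m\le0$. Otherwise let $\tau'=\min\{|\tau_k|,|\tau_m|\}$. Every $y\in\Delta$ lies inside one of the two half-spaces and outside the other, so $\|y\|\ge\tau'$ whatever the common sign of $\tau_k$ and $\tau_m$. Then

$$|\theta_k-\theta_m|\le\rho|\tau_k-\tau_m|+\tau'\|s_k-s_m\|,\qquad\tau'\|s_k-s_m\|\le\tau'\sum_{y\in\Delta}\|y\|\le\omega(\Delta),$$

which gives (3.7).

Let $g$ be the centered Gaussian measure on $\mathbb R^q$ with variance $\tau^2$ in every direction. The standard normal density exceeds $1/5$ on $[-1,1]$, so

$$g(H_k\triangle H_m)\ge|g(H_k)-g(H_m)|\ge|\tau_k-\tau_m|/(5\tau).$$

Regard $\omega$ as a measure supported on $\mathcal Y$. Since $\|s_k-s_m\|^2\le|\Delta|\,\omega(\Delta)$, inequalities (3.6) and (3.7) yield

$$(2\omega+5Ug)(H_k\triangle H_m)\ge\gamma/8.$$

This measure has total mass at most $7U$. The packing lemma now gives $|Z|=O_q((U/\gamma)^q)$. ∎

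## 4. ALGORITHM FOR ALL CLUSTER SIZES

The algorithm solves Problem 1 at a few sizes, selected from the norms of the points alone. Each solution defines a ranking, which is used up to the next selected size. The principal direction takes care of the sizes at which the optimum is very small. Any approximation scheme for Problem 1 can be used as the subroutine.

**Algorithm $\mathcal A$**

*Input:* $\mathcal Y$ and $\varepsilon\in(0,1]$. Put $\eta=\varepsilon/30$.

**Step 1.** Sort the norms of the points as $r_1\ge\dots\ge r_N$. Compute $\bar r_i=(r_1+\dots+r_i)/i$ and $\pi_i=\bar r_i^{\,2}/T+1/N$.

**Step 2.** Select the size $1$. After selecting $m$, select the least $k\le N$ with $\sum_{m<i\le k}\pi_i>\eta$. Stop when there is no such $k$.

**Step 3.** For each selected $m$, find a $(1+\eta)$-approximate cluster $\mathcal C$ of size $m$, and form the ranking by $x_m=s(\mathcal C)$.

**Step 4.** Form the ranking by the vector $u$ of Lemma 1.

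**Step 5.** Assign to each size $k$ the cheaper of $\mathcal B_k(u)$ and $\mathcal B_k(x_m)$, where $m$ is the largest selected size not exceeding $k$.

*Output:* the rankings and the assignment.

**Theorem 3.** *Algorithm $\mathcal A$ gives a $(1+\varepsilon)$-approximate solution for every size. It uses at most $150/\varepsilon+1$ calls to the subroutine, one principal eigenvector computation, and $O(N(q+\log N)/\varepsilon)$ further operations. Moreover, for every $\mathcal Y$,*

$$R(\mathcal Y,[1,N],\varepsilon)\le150/\varepsilon+3.$$

**Proof.** Hardy's inequality gives $\sum_i\pi_i\le5$, so at most $5/\eta+1$ sizes are selected. A ranking and the costs of all its initial segments are computed in $O(N(q+\log N))$ operations by sorting, partial sums, and (1.1).

Let $J$ be the smallest interval, possibly empty, containing all sizes with $F(k)<\eta T$. By Lemma 3(2), $F\le2\eta T$ on $J$. By Lemma 1, the ranking by $u$ has ratio at most $1/(1-2\eta)\le1+\varepsilon$ there.

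Now let $k\notin J$, so that $F(k)\ge\eta T$. Let $m$ be as in Step 5, and let $\mathcal C$ be the cluster found for $m$. Step 2 ensures that

$$\sum_{m<i\le k}\bar r_i^{\,2}\le\eta T,\qquad k-m\le\eta N.\tag{4.1}$$

In Lemma 2 we have $\delta\le\eta kF(m)$. There are two cases.

*Case 1: $F(k)\le T/2$ or $k\ge N/2$.* If $F(k)\le T/2$, then $k\bar r_k^{\,2}\ge Q_k/k\ge T/2$. Thus under either condition (4.1) gives $k-m\le2\eta k$. By Lemma 3(1), $F(m)\le F(k)+2\eta T\le3F(k)$, and hence $S(\mathcal C)\le4F(k)$. Inequality (3.4) yields

$$L(\mathcal C,k)\le3\eta kF(k)+2\eta k\cdot13F(k)=29\eta kF(k).$$

*Case 2: $F(k)>T/2$ and $k<N/2$.* Let $i\le k$ and $x\in\mathbb R^q$. At least $i$ points have $\langle y,x\rangle\ge t_i(x)$, and at least $i$ points have $\langle y,x\rangle\le t_i(x)$. Hence $|t_i(x)|\le r_i\|x\|$. Both $\|s_k\|$ and $\|s(\mathcal C)\|$ are at most $k\bar r_k$, and $\bar r_kr_i\le\bar r_i^{\,2}$. Therefore (3.3) and (4.1) give

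$$L(\mathcal C,k)\le\eta kT+4k\sum_{m<i\le k}\bar r_kr_i\le5\eta kT\le10\eta kF(k).$$

In both cases the ranking by $x_m$ serves $k$, by (3.2). Finally, inserting $J$ into the partition of $[1,N]$ made by the selected sizes adds at most two intervals. ∎

**Remark 2.** The cheapest of the $N$ solutions is $(1+\varepsilon)$-approximate for the problem in which the size is also optimized. Thus the factor $N$ paid for the search over sizes in [1] can be replaced by $O(1/\varepsilon)$. This holds in every dimension and for every single-size scheme, including those of [1, 3].

## 5. CLUSTER SIZES OF THE SAME ORDER

Lemma 5 charges the rebuilds to the gaps, and Lemma 6 shows that large gaps are rare. To obtain a relative error from them, we first divide the sizes according to the magnitude of the optimum.

**Theorem 4.** *Let $I_0=[M,2M]\cap[1,N]$, and let $\varepsilon$ be sufficiently small. Then*

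$$R(\mathcal Y,I_0,\varepsilon)=O\Bigl(\frac1{\varepsilon\ln(1/\varepsilon)}\Bigr)$$

*with an absolute constant. For fixed $q\ge2$, we also have $R(\mathcal Y,I_0,\varepsilon)=O_q(\varepsilon^{-q/(q+1)}\ln(1/\varepsilon))$.*

**Proof.** *Decomposition.* Let $J(\sigma)$ be the smallest interval containing all $m\in I_0$ with $F(m)\le\sigma$. By Lemma 3(2), $F\le2\sigma$ on $J(\sigma)$.

The length of $J(\sigma)$ is at most $16\sigma M/T$. This is trivial for $\sigma>T/2$. Otherwise, let $m'\le m''$ be the ends of $J(\sigma)$. Then $\|\bar y(\mathcal C_{m''})\|^2=(T-F(m''))/m''\ge T/(4M)$, and Lemma 3(3) gives $(m''-m')T/(4M)\le4\sigma$.

Let $\sigma$ run through $T,T/2,T/4,\dots$ down to the first value $\sigma_*\le\varepsilon T/4$. The ranking by $u$ serves $J(\sigma_*)$ by Lemma 1. Each difference $J(\sigma)\setminus J(\sigma/2)$ with $\sigma>\sigma_*$ consists of at most two intervals.

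Subdivide these intervals according to whether $N-m$ lies in $[0,\varepsilon M)$ or in one of the ranges $[2^j\varepsilon M,2^{j+1}\varepsilon M)$, $j\ge0$. Since $I_0$ has length at most $M$, only $O(\ln(1/\varepsilon))$ of these ranges occur. We obtain a partition of $I_0\setminus J(\sigma_*)$ into $O(\ln(1/\varepsilon))$ intervals. Each of them, $I=[m_0,m_1]$ of length $\ell$, has a value $\sigma\le T$ such that

$$\sigma/2<F\le2\sigma\ \text{ on }I,\qquad\ell\le16\sigma M/T,\qquad\text{and either }\ell<\varepsilon M\text{ or }\ell\le N-m_1.\tag{5.1}$$

Fix such an $I$ and put $E=\varepsilon\sigma M/2$. By (3.2), each $E$-good subinterval of $I$ is served by one ranking. By (3.4), the splitting rule applies with $\kappa=8\sigma$, so

$$R(\mathcal Y,I,\varepsilon)\le1+16\ell/(\varepsilon M).\tag{5.2}$$

*Verification of* (3.5). Suppose that $\ell\ge\varepsilon M$ and $1\le d\le\ell/2$. Then $I\subseteq[d,N-d]$. For $m\in I$, at least $M/2$ points have $\langle y,s_m\rangle\ge a_m$. At least $\ell/2$ points outside $\mathcal C_m$ have $\langle y,s_m\rangle\le b_m$, and $\omega(\mathcal Y\setminus\mathcal C_m)\le2\sigma$. Consequently,

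$$-\|s_m\|\sqrt{4\sigma/\ell}\le b_m\le a_m\le\|s_m\|\sqrt{2T/M}\le\|s_m\|\sqrt{32\sigma/\ell}.$$

We may therefore take $\tau=6\sqrt{\sigma/\ell}$ and $\rho=\sqrt{2MT}$. By (5.1), the product $U=\rho\tau$ satisfies

$$U\ge T,\qquad U/\sigma\le34M/\ell,\qquad\ell U/E\le68/\varepsilon.\tag{5.3}$$

*Arbitrary dimension.* Put

$$\gamma=\frac{4c_0\sigma}{\ln(1/\varepsilon)},\qquad d=\Bigl\lfloor\frac E\gamma\Bigr\rfloor=\Bigl\lfloor\frac{\varepsilon M\ln(1/\varepsilon)}{8c_0}\Bigr\rfloor.$$

If $d=0$, then $I_0$ has only $O(1/(\varepsilon\ln(1/\varepsilon)))$ elements and there is nothing to prove. If $\ell\le\varepsilon^{1/4}M$, then (5.2) gives $O(\varepsilon^{-3/4})$ intervals for $I$.

In the remaining case, $1\le d\le\ell/2$ and $\gamma\le2U$ for small $\varepsilon$. By (5.3) and Lemma 6,

$$U/\gamma=O(\varepsilon^{-1/4}\ln(1/\varepsilon)),\qquad\nu(\gamma)=O(\varepsilon^{-1/2}\ln(1/\varepsilon)).$$

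Since $\sum_j\Gamma_j\le n\gamma+2U\nu(\gamma)$ and $d/E\le1/\gamma$, Lemma 5 gives

$$R(\mathcal Y,I,\varepsilon)\le7n+\frac U\gamma\bigl(4+12\nu(\gamma)\bigr)=O\Bigl(\frac{\ell}{\varepsilon M\ln(1/\varepsilon)}+\varepsilon^{-3/4}\ln^2(1/\varepsilon)\Bigr).$$

There are $O(\ln(1/\varepsilon))$ intervals $I$, of total length at most $M$. Summing over them proves the first assertion.

*Fixed dimension.* Put $p=\varepsilon^{-q/(q+1)}$. If $\ell<\varepsilon M$, use (5.2). If $\ell\le p$, treat each size separately. Otherwise take $d=\lfloor\ell/p\rfloor$, so that $1\le d\le\ell/2$ and $n=O(p)$.

By the second bound of Lemma 6, the $j$th largest of $\Gamma_1,\dots,\Gamma_n$ is $O_q(Uj^{-1/q})$. As $q\ge2$, it follows that $\sum_j\Gamma_j=O_q(Up^{1-1/q})$. Lemma 5 and (5.3) give

$$R(\mathcal Y,I,\varepsilon)=O_q\Bigl(p+\frac{\ell U}E\,p^{-1/q}\Bigr)=O_q(p+\varepsilon^{-1}p^{-1/q})=O_q(p).$$

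Summing over the $O(\ln(1/\varepsilon))$ intervals proves the second assertion. ∎

An interval of spread $\Lambda$ is covered by $\lceil\log_2\Lambda\rceil$ intervals of the form $[M,2M]$. Hence Theorems 3 and 4 give the upper bound in (1.2), and Theorem 1 matches it. Theorems 2 and 4 give (1.3).

## CONCLUSIONS

For 2-clustering with a given center, $(1+\varepsilon)$-approximate solutions of all sizes can be read off from $O(1/\varepsilon)$ rankings by projection. They can be found with $O(1/\varepsilon)$ calls to a single-size scheme. The order of the number of rankings cannot be improved, even if arbitrary rankings are allowed. Restricting the sizes to a bounded ratio saves a factor of exactly $\Theta(\ln(1/\varepsilon))$. If the dimension $q\ge2$ is also fixed, the exponent of $1/\varepsilon$ in the number of rebuilds drops to $q/(q+1)$.

Three questions remain open. The first is whether the logarithm in (1.3) is necessary. The second is the exponent of $K$ in fixed dimension for bounded spread, which lies between $(q-1)/(q+1)$ and $q/(q+1)$. The third is the best ratio guaranteed by a single ranking, which lies between $1.85$ and $2$.
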